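# Lower Bounds and Exact Convergence Exponents for a Stochastic Projection-free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the stochastic Frank-Wolfe algorithm in finite dimension, with step-size $K/(t+K-1)$, $K\ge2$, and gradient errors bounded by $r_t\asymp\sqrt{\eta_t/t}$. Lafond, Wai and Moulines proved the rate $\mathcal O(r_t)$ for smooth convex objectives, and $\mathcal O(r_t^2)$ under strong convexity and an interior optimum. We first construct one convex problem in $\mathbb R^3$ on which the optimality gap is $\Theta(r_t)$ for all large $t$. Its gradient errors are running averages of a bounded deterministic sequence. Secondly, for every smooth strongly convex objective on every compact convex set, and every $\alpha\in(1,2]$, we give a necessary and sufficient geometric condition for the rate $\mathcal O(r_t^\alpha)$ to hold for all admissible errors. The lower bound uses only independent centered errors, which are therefore as harmful as adversarial ones in this range of exponents. Every exponent in $(1,2)$ occurs, and we identify the exact condition that can replace the interior optimum assumption.

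## 1 Introduction

Consider the problem

$$\min_{\boldsymbol\theta} f(\boldsymbol\theta)\ \text{ s.t. }\ \boldsymbol\theta\in\mathcal C, \tag{1}$$

where $\mathcal C$ is a compact convex subset of a finite-dimensional Euclidean space $\mathbf E$ and $f$ is convex and differentiable. At iteration $t$ the gradient is known only up to an error:

$$\hat\nabla f(\boldsymbol\theta_t)=\nabla f(\boldsymbol\theta_t)+\boldsymbol\epsilon_t . \tag{2}$$

The stochastic Frank-Wolfe (sFW) algorithm of (Lafond et al., 2015) passes this estimate to a linear optimization step.

**Algorithm 1** (sFW). Start from $\boldsymbol\theta_1\in\mathcal C$. For $t=1,2,\dots$:

1. Choose $\boldsymbol a_t\in\arg\min_{\boldsymbol a\in\mathcal C}\langle\boldsymbol a,\hat\nabla f(\boldsymbol\theta_t)\rangle$.
2. Set $\boldsymbol\theta_{t+1}=(1-\gamma_t)\boldsymbol\theta_t+\gamma_t\boldsymbol a_t$, where $\gamma_t=K/n_t$ and $n_t=t+K-1$.

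Throughout, $K\ge2$ is an integer and ties are broken by any fixed measurable rule.

Lafond et al. (2015) prove a slow rate for general problems and a fast rate for strongly convex problems with an interior solution. We ask whether the slow rate is ever attained on a fixed problem, and what happens between the two rates.

**Organization.** Section 2 states and proves the main results. Section 3 computes the convergence exponent on several constraint sets. The remaining proofs are in Appendix A.

**Notation.** The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\rho>0$ is the diameter of $\mathcal C$. Measuring the errors in another norm only changes constants. We write $\boldsymbol\theta^\star$ for a solution of (1), $h(\boldsymbol\theta)=f(\boldsymbol\theta)-f(\boldsymbol\theta^\star)$, $h_t=h(\boldsymbol\theta_t)$ and $(x)_+=\max\{x,0\}$. Implied constants may depend on the problem, including its dimension.

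### 1.1 Contributions & Related Works

We use the error model of (Lafond et al., 2015).

**H1.** *For all $t\ge1$,*

$$\|\boldsymbol\epsilon_t\|\le r_t:=\sigma\sqrt{\eta_t/n_t}, \tag{3}$$

*where $\sigma>0$, the sequence $\eta_t\ge1$ is non-decreasing, and $r_t$ is non-increasing with limit $0$.*

That paper assumes (3) on an event of high probability. Our upper bound is pathwise, so it applies on that event. The errors in our lower bounds satisfy (3) surely. The known rates are $\mathcal O(r_t)$ and $\mathcal O(r_t^2)$, and our contributions are as follows.

- The rate $\mathcal O(r_t)$ cannot be improved to $o(r_t)$, even on one fixed three-dimensional convex problem with a unique solution (Theorem 1).
- For smooth strongly convex objectives the rate is always $o(r_t)$. A single modulus, built from the smallest face containing $\boldsymbol\theta^\star$, decides which rates $\mathcal O(r_t^\alpha)$, $1<\alpha\le2$, hold on a given problem (Theorem 2 and Corollary 1).
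- The fast rate holds for all such objectives minimized at $\boldsymbol\theta^\star$ exactly when that face is a set of weak sharp minima of a linear function (Corollary 2).

Upper bounds linear in the gradient error go back to (Jaggi, 2013; Freund and Grigas, 2016); see also (Hazan and Luo, 2016; Hu, 2026). The later version (Lafond et al., 2016) obtains the fast rate on polytopes by adding away steps. These works give sufficient conditions. The tightness examples in (Lafond et al., 2015, Remark 1) and (Hu, 2026, Example 4) are one-dimensional quadratics with an interior solution, so their objective gap is quadratic in the error.

With exact gradients, lower bounds on curved sets are proved in (Halbey et al., 2026a; Halbey et al., 2026b; Grimmer and Liu, 2026). Boundary solutions with a vanishing gradient are hard instances in that literature, as they are in Section 3. Pokutta (2026) gives a sufficient condition for an $o(1/t)$ rate on a fixed problem. These results do not concern gradient errors, and we know of no earlier necessary and sufficient condition under H1.

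Our proofs borrow three ideas. Randomly perturbing a linear oracle acts as a regularizer (Abernethy et al., 2014; Berthet et al., 2020). A ball around the solution forces descent (Guélat and Marcotte, 1986), which we use inside a face. The splitting along a subspace in our potential function was suggested by the perceptron boundedness theorem (Block and Levin, 1970).

Our lower bounds limit what can be deduced from H1. They do not assert slow convergence for running averages of i.i.d. samples, which have more structure than (3). Nor do they cover all projection-free methods, for instance that of (Lan and Zhou, 2016).

## 2 Main Results

We use two assumptions on the objective.

**H2.** *The function $f$ is convex and its gradient is Lipschitz on $\mathcal C$.*

**H3.** *On all of $\mathbf E$, the function $f$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz.*

Under H1 and H2, (Lafond et al., 2015, Theorem 1) gives $h_t=\mathcal O(r_t)$. The following problem attains this bound:

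$$\mathcal C=\{(x,y,z):|x|\le1,\ |y|^3\le z\le1\},\qquad f(x,y,z)=z+\tfrac12y^2+\tfrac12(x^2-y)_+^2 . \tag{4}$$

It satisfies H2, and its unique solution is the origin.

**Theorem 1.** *Consider Algorithm 1 on problem (4). For every sequence $(r_t)$ as in H1 and every $\boldsymbol\theta_1$, there is a deterministic sequence $\xi_t\in\{-1,0,1\}$ such that the errors $\boldsymbol\epsilon_t=(t^{-1}\sum_{i\le t}\xi_i,\,0,\,0)$ satisfy H1 and*

$$\liminf_{t\to\infty}h_t/r_t>0 .$$

Here $\hat\nabla f$ is the gradient of the running average of the losses $f(\boldsymbol\theta)+\xi_ix$. This is the estimator of (Hazan and Kale, 2012) and (Lafond et al., 2015, Section 3.3), applied to a badly ordered data stream.

Now assume H3. Let $\mathcal F$ be the smallest face of $\mathcal C$ containing $\boldsymbol\theta^\star$, and let $d(\boldsymbol a)$ be the distance from $\boldsymbol a$ to $\mathcal F$. For $r>0$ define

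$$\Psi(r):=\max_{\boldsymbol b}\big\{r\,\mathbb E[d(\boldsymbol b)]-h(\mathbb E[\boldsymbol b])\big\},\qquad \Phi(r):=r^2+\sup_{\lambda\ge1}\frac{\Psi(\lambda r)}{\lambda^2}, \tag{5}$$

where $\boldsymbol b$ ranges over random points of $\mathcal C$ taking finitely many values. Thus $\Psi$ is large when points far from $\mathcal F$ can average to a nearly optimal point.

**Theorem 2.** *Consider Algorithm 1 under H3, and fix $(r_t)$ as in H1. There are constants $D,D'$, independent of $T$ and of the errors, with the following properties.*

*(i) For every $T\ge1$ there is a centered, finitely supported law $Q_T$ on the ball of radius $r_T$ such that the following holds. If $1\le S\le\sqrt T$ and $\boldsymbol\epsilon_S,\dots,\boldsymbol\epsilon_T$ are i.i.d. with law $Q_T$, independently of the past, then*

$$\mathbb E[h_{T+1}]\ \ge\ \lambda\Psi(r_T/4)-\Psi(\lambda r_T/4)-D'r_T^2\qquad\text{for all }\lambda\in(0,1). \tag{6}$$

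*(ii) For all errors satisfying H1 and all $T\ge1$,*

$$h_{T+1}\le D\,\Phi(r_T). \tag{7}$$

*Moreover, $\Phi(r)=o(r)$ as $r\to0$.*

The two bounds give the same exponent.

**Corollary 1.** *Assume H3, fix $(r_t)$ as in H1, and let $\alpha\in(1,2]$. The following are equivalent.*

- *(a) $\Psi(r)=\mathcal O(r^\alpha)$ as $r\to0$.*
- *(b) $h_t=\mathcal O(r_t^\alpha)$, uniformly over all errors satisfying H1.*
- *(c) $\mathbb E[h_t]=\mathcal O(r_t^\alpha)$ for each sequence of independent centered errors satisfying H1.*

*If $\Psi(r)=\Theta(r^\alpha)$ with $\alpha<2$, then the supremum of $h_{T+1}$ under H1 is $\Theta(r_T^\alpha)$. This order is attained in expectation by i.i.d. centered errors whose law depends on $T$.*

**Corollary 2.** *Fix $\mathcal C$ and $\boldsymbol\theta^\star\in\mathcal C$. Property (b) holds with $\alpha=2$ for every $f$ satisfying H3 and minimized over $\mathcal C$ at $\boldsymbol\theta^\star$ if and only if there is $\boldsymbol p\in\mathbf E$ such that*

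$$d(\boldsymbol a)\le\langle\boldsymbol p,\boldsymbol a-\boldsymbol\theta^\star\rangle\qquad\text{for all }\boldsymbol a\in\mathcal C. \tag{8}$$

**Remark 1.** Condition (8) says that $\mathcal F$ is a set of weak sharp minima (Burke and Ferris, 1993) of a linear function. An interior optimum is the case $\mathcal F=\mathcal C$, $\boldsymbol p=\boldsymbol 0$. The condition is not local. For the convex hull of two distinct unit discs, it fails at the midpoint of a flat side, although $\mathcal C$ coincides with a half-plane near that point. Indeed, $\boldsymbol p$ would have to be normal to the side, and the arcs leave the side tangentially.

**Remark 2.** Strong convexity cannot be dropped from (7). In problem (4) we have $d(x,y,z)\le2z^{1/3}$ and $h\ge z$, so $\Psi(r)=\mathcal O(r^{3/2})$ by Jensen's inequality. Yet Theorem 1 gives $h_t=\Theta(r_t)$.

**Remark 3.** If $f$ and $\mathcal C$ are semialgebraic, so is $\Psi$, by the theorems of Carathéodory and Tarski-Seidenberg. Near $0$, such a function either vanishes or is asymptotic to $cr^\alpha$ with $\alpha$ rational (van den Dries and Miller, 1996). Hence every semialgebraic problem satisfying H3 has either the fast rate or the exact worst-case rate $\Theta(r_t^\alpha)$ for a rational $\alpha\in(1,2)$.

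The proofs share some elementary facts. By H1, for $t\le T$,

$$r_T\le r_t\le r_T\sqrt{n_T/n_t},\qquad 1/t\le\gamma_t\le Kr_t^2/\sigma^2 . \tag{9}$$

Set $\Gamma_t=t(t+1)\cdots(t+K-1)$ and $w_{t,T}=\gamma_t\Gamma_t/\Gamma_T$. Since $(1-\gamma_t)\Gamma_t=\Gamma_{t-1}$ and $\Gamma_0=0$, these weights sum to one over $t\le T$, and

$$\boldsymbol\theta_{T+1}=\sum_{t\le T}w_{t,T}\boldsymbol a_t,\qquad \sum_{t\le T}w_{t,T}\gamma_t\le2\gamma_T,\qquad \sum_{t\le T}w_{t,T}r_t\le2r_T . \tag{10}$$

The first inequality follows by induction from $2(1-\gamma_T)\gamma_{T-1}+\gamma_T^2\le2\gamma_T$, which holds for $K\ge2$. The second follows from the first because $r_t/r_T\le\gamma_t/\gamma_T$.

### Proof of Theorem 1

The errors will make $x$ oscillate with amplitude of order $r_t^{1/3}$. The best value of $y$ then oscillates too, and following it requires atoms whose $z$-coordinate is of order $r_t$ on average.

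Write $\boldsymbol\theta_t=(x_t,y_t,z_t)$ and $\ell_t=r_t^{1/3}/2$. By (9), $\gamma_t=\mathcal O(\ell_t^6)$.

**The atoms.** Let $u_t,v_t$ be the last two coordinates of $\boldsymbol a_t$. The derivative $\partial_yf=y-(x^2-y)_+$ has slope at least $1$ in $y$ and vanishes at $y=x^2/2$. Since $\partial_zf=1$, the coordinate $u_t$ has the sign of $-\partial_yf(\boldsymbol\theta_t)$, and

$$v_t=|u_t|^3,\qquad |u_t|=\min\Big\{1,\sqrt{|\partial_yf(\boldsymbol\theta_t)|/3}\Big\}\ge\min\Big\{1,\sqrt{|y_t-x_t^2/2|/3}\Big\}. \tag{11}$$

We also have $y_{t+1}\ge-\gamma_t$ for all $t$. This is clear if $t=1$ or $y_t\ge0$. Otherwise $u_t\ge0$, and induction gives $y_{t+1}\ge-(1-\gamma_t)\gamma_{t-1}\ge-\gamma_t$.

**The errors.** Put $s_0=1$. If $s_{t-1}x_t\ge\ell_t$, set $s_t=-s_{t-1}$ and call $t$ a *switch*. Otherwise set $s_t=s_{t-1}$. In both cases $s_tx_t<\ell_t$.

Let $Z_t=\sum_{i\le t}\xi_i$, where $\xi_t=-s_t$ if $|Z_{t-1}-s_t|\le tr_t$, and $\xi_t=0$ otherwise. The sequence $tr_t$ increases to infinity, with increments at most $r_t$. Hence $|Z_t|\le tr_t$, which is H1.

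Call $t$ *saturated* if $N_t:=-s_tZ_t\ge tr_t/2$. When $t$ is not a switch, $N_t\ge\min\{N_{t-1}+1,tr_t-1\}$. For large such $t$ this gives

$$\tfrac12tr_t-N_t\le\max\big\{\tfrac12(t-1)r_{t-1}-N_{t-1}-\tfrac12,\ 0\big\}. \tag{12}$$

After a late switch $\tau$, all steps before the next switch are therefore saturated, except at most the first $3\tau r_\tau+1$.

At a large saturated $t$, the first coordinate of $\boldsymbol a_t$ equals $s_t$. To see this, note that $\partial_xf=2x(x^2-y)_+$. If $s_tx_t\le0$, then $s_t\partial_xf(\boldsymbol\theta_t)\le0$. Otherwise $|x_t|<\ell_t$, and

$$s_t\partial_xf(\boldsymbol\theta_t)\le2\ell_t(\ell_t^2+\gamma_{t-1})<4\ell_t^3=r_t/2 .$$

In both cases $s_t(\partial_xf(\boldsymbol\theta_t)+Z_t/t)<0$, as required.

There are infinitely many switches. If not, $s_t$ would eventually equal a constant $s$, and all late steps would be saturated by (12). Then $x_t\to s$, contradicting $sx_t<\ell_t$.

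**One sweep.** Let $\tau<\tau'$ be consecutive switches. Put $I=\{\tau,\dots,\tau'-1\}$, $\ell=\ell_\tau$ and $s=s_\tau$. Below, $o(1)$ refers to $\tau\to\infty$.

We have $-sx_{\tau-1}<\ell_{\tau-1}$, $-sx_\tau\ge\ell$ and $|x_\tau-x_{\tau-1}|\le2\gamma_{\tau-1}$. Thus $sx_\tau=-(1+o(1))\ell$. The unsaturated steps of $I$ have total step-size $\mathcal O(\ell^3)$, so they move $x$ by $\mathcal O(\ell^3)$. Afterwards $sx_t$ increases by $\gamma_t(1-sx_t)=(1+o(1))\gamma_t$ per step, until it reaches $\ell_t\le\ell$. Therefore

$$K\log(n_{\tau'}/n_\tau)\le\sum_{t\in I}\gamma_t\le(2+o(1))\ell .$$

It follows that $\tau'/\tau\to1$ and, by (9), that $\ell_t=(1+o(1))\ell$ for $\tau\le t\le\tau'$. So the sweep crosses from $-(1+o(1))\ell$ to $(1+o(1))\ell$, and $\sum_I\gamma_t=(2+o(1))\ell$. Each of the sets

$$I_0=\{t\in I:|x_t|\le\ell/4\},\qquad I_1=\{t\in I:|x_t|\ge3\ell/4\}$$

has total step-size $(\tfrac12+o(1))\ell$.

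We claim that $\sum_I\gamma_t|u_t|\ge\ell^2/50$ for large $\tau$. Suppose not. Then $|y_t-\pi_ty_\tau|\le\ell^2/50$ on $I$, where $\pi_t=\prod_{\tau\le i<t}(1-\gamma_i)=1-o(1)$. There are two cases.

- If $y_\tau\ge5\ell^2/32$, then $y_t-x_t^2/2\ge(\frac18-\frac1{50}-o(1))\ell^2\ge\ell^2/12$ on $I_0$.
- If $y_\tau<5\ell^2/32$, then $x_t^2/2-y_t\ge(\frac18-\frac1{50})\ell^2\ge\ell^2/12$ on $I_1$.

By (11), $|u_t|\ge\ell/6$ on one of these sets. Hence $\sum_I\gamma_t|u_t|\ge(\frac1{12}-o(1))\ell^2$, a contradiction.

The $\gamma$-weighted mean of $|u_t|$ on $I$ is thus at least $(1-o(1))\ell/100$. Jensen's inequality and $\ell^3=r_\tau/8$ give, for large $\tau$,

$$\sum_{t\in I}\gamma_tv_t\ge10^{-7}r_\tau\sum_{t\in I}\gamma_t .$$

**Conclusion.** Since $\tau'/\tau\to1$, the sweeps contained in $[T/2,T]$ have total step-size $K\log2+o(1)$. On this interval $w_{t,T}\ge2^{-K}\gamma_t$. By (10),

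$$h_{T+1}\ge z_{T+1}=\sum_{t\le T}w_{t,T}v_t\ge2^{-K}10^{-7}\big(K\log2+o(1)\big)\,r_T .\qquad\square$$

### Proof of Theorem 2

**Lemma 1.** *Under H3, the maximum in (5) is attained. The function $\psi(r)=\Psi(r)/r$ is non-decreasing, takes values in $[0,\rho]$, and tends to $0$ as $r\to0$. Moreover, $\Phi(r)=o(r)$, and $\Phi(\lambda r)\le\lambda^2\Phi(r)$ for $\lambda\ge1$.*

*Proof.* The pairs $(\mathbb E\boldsymbol b,\mathbb Ed(\boldsymbol b))$ form the convex hull $\mathcal G$ of the graph of $d$ over $\mathcal C$, which is compact. We have $\psi(r)=\max_{(\boldsymbol m,p)\in\mathcal G}\{p-h(\boldsymbol m)/r\}$. This gives attainment, monotonicity and the range.

A maximizer satisfies $h(\boldsymbol m)\le\rho r$. As $r\to0$, every limit point of maximizers therefore has the form $(\boldsymbol\theta^\star,p)\in\mathcal G$. A random point of $\mathcal C$ with mean $\boldsymbol\theta^\star$ lies in the face $\mathcal F$, so $p=0$. Thus $\psi(r)\to0$.

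Splitting the supremum in (5) at $\lambda=r^{-1/2}$ gives $\Phi(r)/r\le r+\psi(\sqrt r)+\rho\sqrt r$ for $r\le1$. The last assertion follows directly from (5). $\square$

Both bounds are obtained through $P_T:=\sum_{t\le T}w_{t,T}\,d(\boldsymbol a_t)$. Taking $\boldsymbol b=\boldsymbol a_t$ with probability $w_{t,T}$ in (5) gives, on every trajectory,

$$rP_T\le h_{T+1}+\Psi(r)\qquad\text{for all }r>0. \tag{13}$$

**Lower bound.** Put $\kappa=r_T/2$. Let $\boldsymbol b$ attain $\Psi(\kappa/2)$ and write $\bar{\boldsymbol b}=\mathbb E\boldsymbol b$, so that

$$\kappa\,\mathbb Ed(\boldsymbol b)-2h(\bar{\boldsymbol b})=2\Psi(\kappa/2). \tag{14}$$

The function $d$ is convex and $1$-Lipschitz on $\mathbf E$. Choose a subgradient $\boldsymbol u(\boldsymbol b)$ of $d$ at each value of $\boldsymbol b$, and put $\bar{\boldsymbol u}=\mathbb E\boldsymbol u(\boldsymbol b)$. Define $Q_T$ as the law of $-\kappa(\boldsymbol u(\boldsymbol b)-\bar{\boldsymbol u})$. It is centered and supported in the ball of radius $r_T$.

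For $S\le t\le T$ we may realize $\boldsymbol\epsilon_t=-\kappa(\boldsymbol u(\boldsymbol b_t)-\bar{\boldsymbol u})$, where $\boldsymbol b_t$ is a copy of $\boldsymbol b$ independent of the past. Comparing $\boldsymbol a_t$ with $\boldsymbol b_t$ in the linear optimization gives

$$\langle\nabla f(\boldsymbol\theta_t),\boldsymbol a_t-\boldsymbol b_t\rangle\le\kappa\langle\boldsymbol u(\boldsymbol b_t)-\bar{\boldsymbol u},\boldsymbol a_t-\boldsymbol b_t\rangle\le\kappa\big(d(\boldsymbol a_t)-d(\boldsymbol b_t)-\langle\bar{\boldsymbol u},\boldsymbol a_t-\boldsymbol b_t\rangle\big).$$

Independence and convexity give $\mathbb E\langle\nabla f(\boldsymbol\theta_t),\boldsymbol b_t-\boldsymbol\theta_t\rangle\le h(\bar{\boldsymbol b})-\mathbb Eh_t$. By smoothness, therefore,

$$\mathbb Eh_{t+1}\le(1-\gamma_t)\mathbb Eh_t+\gamma_t\Big(h(\bar{\boldsymbol b})-\kappa\,\mathbb Ed(\boldsymbol b)+\kappa\,\mathbb E\big[d(\boldsymbol a_t)-\langle\bar{\boldsymbol u},\boldsymbol a_t-\bar{\boldsymbol b}\rangle\big]\Big)+\frac{L\rho^2\gamma_t^2}2 .$$

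It remains to absorb the centering term. Strong convexity implies

$$\kappa\|\boldsymbol\theta-\boldsymbol\theta^\star\|\le h(\boldsymbol\theta)+\kappa^2/(2\mu)\qquad\text{for }\boldsymbol\theta\in\mathcal C. \tag{15}$$

Hence $J_t:=\mathbb E[h_t+\kappa\langle\bar{\boldsymbol u},\boldsymbol\theta_t-\boldsymbol\theta^\star\rangle]+\kappa^2/(2\mu)$ is nonnegative. Using the update rule, (15) at $\bar{\boldsymbol b}$, and (14), we get

$$J_{t+1}\le(1-\gamma_t)J_t+\gamma_t\big(\kappa\,\mathbb Ed(\boldsymbol a_t)-2\Psi(\kappa/2)+\kappa^2/\mu\big)+L\rho^2\gamma_t^2/2 .$$

Unroll this recursion from $S$ to $T$ and use (10). With $\pi=\Gamma_{S-1}/\Gamma_T$,

$$0\le\pi J_S+\kappa\,\mathbb EP_T-2(1-\pi)\Psi(\kappa/2)+\kappa^2/\mu+L\rho^2\gamma_T .$$

Since $K\ge2$ and $S\le\sqrt T$, we have $\pi\le\frac{(S-1)S}{T(T+1)}\le\gamma_T\le Kr_T^2/\sigma^2$. Both $J_S$ and $\Psi(\kappa/2)$ are bounded independently of $S$, $T$ and the errors. So, for a constant $D'$,

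$$\kappa\,\mathbb EP_T\ge2\Psi(\kappa/2)-2D'r_T^2 .$$

Applying (13) with $r=\lambda\kappa/2$ proves (6).

**Upper bound.** Let $\mathcal V$ be the linear span of $\mathcal F-\boldsymbol\theta^\star$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The point $\boldsymbol\theta^\star$ lies in the relative interior of $\mathcal F$. So there is $\delta>0$ such that $\boldsymbol\theta^\star+\boldsymbol v\in\mathcal F$ for all $\boldsymbol v\in\mathcal V$ with $\|\boldsymbol v\|\le\delta$. In particular, $\nabla f(\boldsymbol\theta^\star)\perp\mathcal V$. Define

$$\beta=1+\frac{L\rho\sqrt K}\sigma,\qquad A=\frac{\beta^2\rho^2}{2\mu\delta^2},\qquad B=\beta+\sqrt{2LA},\qquad D=8A+16B^2 .$$

By (9) and $\gamma_t\le\sqrt{\gamma_t}$,

$$\|\hat\nabla f(\boldsymbol\theta_t)-\nabla f(\boldsymbol\theta_{t+1})\|\le r_t+L\rho\gamma_t\le\beta r_t . \tag{16}$$

We use the convex functions

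$$\phi(\boldsymbol\theta)=\min_{\boldsymbol v\in\mathcal V}h(\boldsymbol\theta+\boldsymbol v),\qquad W_t(\boldsymbol\theta)=\max\{h(\boldsymbol\theta),\ \phi(\boldsymbol\theta)+Ar_t^2\}.$$

They satisfy $W_t(\boldsymbol\theta^\star)=Ar_t^2$ and $h\le W_{t+1}\le W_t$.

**Lemma 2.** *The function $W_t$ has a subgradient $\boldsymbol g$ at $\boldsymbol\theta_{t+1}$ such that $\langle\boldsymbol g,\boldsymbol a_t-\boldsymbol\theta^\star\rangle\le Br_t\,d(\boldsymbol a_t)$.*

*Proof.* Write $\boldsymbol\theta=\boldsymbol\theta_{t+1}$. Let $\boldsymbol\theta'$ minimize $f$ on $\boldsymbol\theta+\mathcal V$, and put $\Delta=h(\boldsymbol\theta)-\phi(\boldsymbol\theta)$. The vector $\nabla f(\boldsymbol\theta')$ is orthogonal to $\mathcal V$ and is a subgradient of $\phi$ at $\boldsymbol\theta$. The standard inequalities for smooth strongly convex functions (Nesterov, 2004, Section 2.1) give

$$\|\Pi\nabla f(\boldsymbol\theta)\|^2\ge2\mu\Delta,\qquad\|\nabla f(\boldsymbol\theta)-\nabla f(\boldsymbol\theta')\|^2\le2L\Delta . \tag{17}$$

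By the definition of $\boldsymbol a_t$, for all $\boldsymbol g\in\mathbf E$ and $\boldsymbol c\in\mathcal C$,

$$\langle\boldsymbol g,\boldsymbol a_t-\boldsymbol c\rangle\le\|\boldsymbol g-\hat\nabla f(\boldsymbol\theta_t)\|\,\|\boldsymbol a_t-\boldsymbol c\| . \tag{18}$$

If $\Delta\ge Ar_t^2$, then $\boldsymbol g=\nabla f(\boldsymbol\theta)$ is a subgradient of $W_t$, and $\Pi\boldsymbol g\ne\boldsymbol 0$. Take $\boldsymbol c=\boldsymbol\theta^\star-\delta\,\Pi\boldsymbol g/\|\Pi\boldsymbol g\|$. By (16)–(18),

$$\langle\boldsymbol g,\boldsymbol a_t-\boldsymbol\theta^\star\rangle\le\beta\rho r_t-\delta\sqrt{2\mu A}\,r_t=0 .$$

If $\Delta<Ar_t^2$, then $\boldsymbol g=\nabla f(\boldsymbol\theta')$ is a subgradient of $W_t$, and $\|\boldsymbol g-\hat\nabla f(\boldsymbol\theta_t)\|\le Br_t$ by (16) and (17). Let $\boldsymbol c$ be the point of $\mathcal F$ nearest to $\boldsymbol a_t$. Since $\boldsymbol g\perp\boldsymbol c-\boldsymbol\theta^\star$, inequality (18) gives the claim. $\square$

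The point $(1-\gamma_t)\boldsymbol\theta_t+\gamma_t\boldsymbol\theta^\star$ equals $\boldsymbol\theta_{t+1}-\gamma_t(\boldsymbol a_t-\boldsymbol\theta^\star)$. Lemma 2 thus yields

$$W_t(\boldsymbol\theta_{t+1})\le W_t\big((1-\gamma_t)\boldsymbol\theta_t+\gamma_t\boldsymbol\theta^\star\big)+\gamma_tBr_t\,d(\boldsymbol a_t).$$

Put $U_t=W_t(\boldsymbol\theta_{t+1})\ge h_{t+1}$ and $U_0=0$. By convexity of $W_t$,

$$U_t\le(1-\gamma_t)U_{t-1}+\gamma_t\big(Ar_t^2+Br_t\,d(\boldsymbol a_t)\big).$$

Multiply by $\Gamma_t/(\Gamma_Tr_t)$ and sum by parts. By (9), $r_{t+1}^{-1}-r_t^{-1}\le1/(2n_tr_t)\le\gamma_t/(4r_t)$. Together with (10), this gives

$$U_T\le\frac{r_T}4\sum_{t<T}w_{t,T}\frac{U_t}{r_t}+2Ar_T^2+Br_TP_T . \tag{19}$$

We show $U_T\le D\Phi(r_T)$ by induction. For $t<T$, the induction hypothesis and Lemma 1 give $U_t\le D(r_t/r_T)^2\Phi(r_T)$. By (10), the first term in (19) is then at most $D\Phi(r_T)/2$; it is zero when $T=1$. By (13) with $r=4Br_T$, the last term is at most $U_T/4+4B^2\Phi(r_T)$. Hence

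$$\tfrac34U_T\le\big(\tfrac12D+2A+4B^2\big)\Phi(r_T)=\tfrac34D\,\Phi(r_T).$$

This proves (7). $\square$

### Proof of Corollary 1

If (a) holds, then $\Psi(r)\le Mr^\alpha$ for some $M$ and all $r>0$, because $\Psi(r)\le\rho r$. Since $\alpha\le2$, we get $\Phi(r)\le r^2+Mr^\alpha$. Now (7) and (9) give (b). Clearly (b) implies (c).

Assume (c). Put $q_T=r_T/4$ and

$$G_T=\tfrac12\Psi(q_T)-\Psi(q_T/2)=\tfrac12q_T\big(\psi(q_T)-\psi(q_T/2)\big).$$

Suppose that $G_T/r_T^\alpha$ is unbounded. Starting from $T_0=0$, choose $T_k\ge(T_{k-1}+1)^2$ along which this ratio tends to infinity. Draw the errors independently, with law $Q_{T_k}$ for $T_{k-1}<t\le T_k$. They are centered and satisfy H1, and (6) with $\lambda=1/2$ contradicts (c).

Hence $\psi(q_T)-\psi(q_T/2)\le Mq_T^{\alpha-1}$ for some $M$ and all $T$. By (9), $q_{T+1}\ge\frac23q_T$. So each $T$ has a successor $T'$ with $q_{T'}\in[q_T/2,3q_T/4]$, and monotonicity gives $\psi(q_T)\le\psi(q_{T'})+Mq_T^{\alpha-1}$. Iterating, and using $\psi(r)\to0$,

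$$\psi(q_T)\le\frac{Mq_T^{\alpha-1}}{1-(3/4)^{\alpha-1}} .$$

Monotonicity extends this bound, up to a constant, to all small arguments. This is (a).

Finally, suppose $cr^\alpha\le\Psi(r)\le c'r^\alpha$ near $0$, with $\alpha<2$. Choose $\lambda$ such that $c'\lambda^{\alpha-1}\le c/2$. Then (6) with $S=1$ gives $\mathbb Eh_{T+1}\ge\frac12\lambda cq_T^\alpha-D'r_T^2$, which matches (b). $\square$

## 3 Applications

Corollary 1 reduces the worst-case rate to a computation that does not involve the algorithm. We carry it out for the two constraint sets of (Lafond et al., 2015), and for a family that realizes all intermediate exponents. Propositions 1 and 2 are proved in Appendix A.

### 3.1 Sparse learning

On the $\ell_1$ ball, as on any polytope, (8) holds at every point. Indeed, there is $\boldsymbol p$ such that $\langle\boldsymbol p,\cdot-\boldsymbol\theta^\star\rangle$ vanishes on $\mathcal F$ and is positive at the remaining vertices. After scaling $\boldsymbol p$, condition (8) holds at all vertices, and then on $\mathcal C$ by convexity of $d$. Under H3, an obstruction to the fast rate therefore requires a non-polyhedral set.

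### 3.2 Matrix completion

Let $\mathcal C$ be the trace-norm ball of radius $R$ in $\mathbb R^{m_1\times m_2}$, with $m_1m_2\ge2$. A boundary solution is *strictly complementary* if $\nabla f(\boldsymbol\theta^\star)\ne\boldsymbol 0$ and the largest singular value of this gradient has multiplicity equal to the rank of $\boldsymbol\theta^\star$.

**Proposition 1.** *Assume H3 and let $\boldsymbol\theta^\star$ lie on the boundary of the trace-norm ball. If it is strictly complementary, then $\Psi(r)=\mathcal O(r^2)$. Otherwise $\Psi(r)=\Theta(r^{4/3})$.*

For each such objective, strict complementarity is thus necessary and sufficient for the fast rate under H1. For the square loss with uniform sampling, it fails when $R$ equals the trace norm of the true matrix.

### 3.3 Intermediate exponents and other step-size rules

For $q>1$, consider the planar problem

$$\mathcal C=\{(x,y):|x|^q\le y\le1\},\qquad f(x,y)=\tfrac12(x^2+y^2). \tag{20}$$

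**Proposition 2.** *Let $\alpha=2q/(2q-1)$. For problem (20), $\Psi(r)=\Theta(r^\alpha)$. Moreover, consider any method that starts from $\boldsymbol\theta_1\in\mathcal C\setminus\{\boldsymbol 0\}$, computes $\boldsymbol a_t$ as in Algorithm 1, and picks $\boldsymbol\theta_{t+1}\in\operatorname{conv}\{\boldsymbol\theta_1,\boldsymbol a_1,\dots,\boldsymbol a_t\}$. There are errors satisfying H1, chosen as a function of the current iterate, such that*

$$h_t\ge\tfrac12(r_t/q)^\alpha\qquad\text{for infinitely many }t .$$

As $q$ varies, $\alpha$ takes every value in $(1,2)$. On these problems, line search, away steps and full correction cannot improve the worst-case exponent of Algorithm 1.

**Remark 4.** In (20), replace $|x|^q$ by $e^{-1/|x|}$ and impose $|x|\le1/2$. The two points $(\pm1/\log(1/r),\,r)$ show that $\Psi(r)\ge r/\log(1/r)-r^2/2$ for small $r$. On this fixed strongly convex problem, Algorithm 1 has the rate $o(r_t)$ but no guarantee $\mathcal O(r_t^\alpha)$ with $\alpha>1$, even for independent centered errors.

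## A Additional Results

### Proof of Corollary 2

If (8) holds, then $\mathbb Ed(\boldsymbol b)\le\|\boldsymbol p\|\,\|\mathbb E\boldsymbol b-\boldsymbol\theta^\star\|$. Strong convexity gives $\Psi(r)\le\|\boldsymbol p\|^2r^2/(2\mu)$, and Corollary 1 applies.

Conversely, take $f(\boldsymbol\theta)=\frac12\|\boldsymbol\theta-\boldsymbol\theta^\star\|^2$. By Corollary 1, $\Psi(r)=\mathcal O(r^2)$. Let $\boldsymbol b$ attain $\Psi(r)$ and put $\boldsymbol g_r=\mathbb E\boldsymbol b-\boldsymbol\theta^\star$. Mixing the law of $\boldsymbol b$ with a small mass at $\boldsymbol a\in\mathcal C$ cannot increase the expression in (5). Differentiating in this mass at zero gives

$$r\,d(\boldsymbol a)-\langle\boldsymbol g_r,\boldsymbol a-\boldsymbol\theta^\star\rangle\le r\,\mathbb Ed(\boldsymbol b)-\|\boldsymbol g_r\|^2=\Psi(r)-\tfrac12\|\boldsymbol g_r\|^2 .$$

The choice $\boldsymbol a=\boldsymbol\theta^\star$ shows that $\boldsymbol g_r/r$ stays bounded as $r\to0$. After dividing by $r$, we see that any limit point $\boldsymbol p$ of $\boldsymbol g_r/r$ satisfies (8). $\square$

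### Proof of Proposition 1

By scaling, take $R=1$. Let $\boldsymbol\theta^\star=\boldsymbol U\boldsymbol\Sigma\boldsymbol V^\top$ be a compact singular value decomposition, and set

$$\mathcal F_0=\{\boldsymbol U\boldsymbol S\boldsymbol V^\top:\boldsymbol S\succeq0,\ \operatorname{tr}\boldsymbol S=1\}.$$

**An error bound.** Let $\boldsymbol Q=\boldsymbol U\boldsymbol V^\top+\boldsymbol Q'$, where $\boldsymbol U^\top\boldsymbol Q'=0$, $\boldsymbol Q'\boldsymbol V=0$, and $\boldsymbol Q'$ has operator norm $\varsigma<1$. We claim that

$$\operatorname{dist}(\boldsymbol a,\mathcal F_0)^2\le\frac{22}{1-\varsigma}\langle\boldsymbol Q,\boldsymbol\theta^\star-\boldsymbol a\rangle\qquad\text{for all }\boldsymbol a\in\mathcal C. \tag{21}$$

By convexity it suffices to treat $\boldsymbol a=\boldsymbol u\boldsymbol v^\top$ with unit vectors $\boldsymbol u,\boldsymbol v$. Decompose them orthogonally as $\boldsymbol u=\boldsymbol U\boldsymbol x+\boldsymbol u_\perp$ and $\boldsymbol v=\boldsymbol V\boldsymbol y+\boldsymbol v_\perp$. Put $N^2=\|\boldsymbol x-\boldsymbol y\|^2+\|\boldsymbol u_\perp\|^2+\|\boldsymbol v_\perp\|^2=2-2\boldsymbol x^\top\boldsymbol y$. Then

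$$\langle\boldsymbol Q,\boldsymbol\theta^\star-\boldsymbol a\rangle\ge1-\boldsymbol x^\top\boldsymbol y-\varsigma\|\boldsymbol u_\perp\|\|\boldsymbol v_\perp\|\ge(1-\varsigma)N^2/2 .$$

Choose a unit vector $\boldsymbol z$ with $\|\boldsymbol x-\boldsymbol z\|=1-\|\boldsymbol x\|\le\|\boldsymbol u_\perp\|$. Then

$$\|\boldsymbol a-\boldsymbol U\boldsymbol z\boldsymbol z^\top\boldsymbol V^\top\|\le\|\boldsymbol u-\boldsymbol U\boldsymbol z\|+\|\boldsymbol v-\boldsymbol V\boldsymbol z\|\le3\|\boldsymbol u_\perp\|+\|\boldsymbol v_\perp\|+\|\boldsymbol x-\boldsymbol y\|\le\sqrt{11}\,N,$$

which proves (21). In particular, $\mathcal F_0$ is the face exposed by $\boldsymbol U\boldsymbol V^\top$. It contains $\boldsymbol\theta^\star$ in its relative interior, so $\mathcal F=\mathcal F_0$.

**Upper bounds on $\Psi$.** Use (21) with $\boldsymbol Q'=0$. Jensen's inequality and strong convexity give $\mathbb Ed(\boldsymbol b)=\mathcal O(h(\mathbb E\boldsymbol b)^{1/4})$. Hence $\Psi(r)=\mathcal O(r^{4/3})$ in all cases.

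Suppose $\boldsymbol G=-\nabla f(\boldsymbol\theta^\star)\ne\boldsymbol 0$, and let $\boldsymbol Q$ be $\boldsymbol G$ divided by its operator norm. By optimality, $\boldsymbol Q$ is a subgradient of the trace norm at $\boldsymbol\theta^\star$. It therefore has the form above, with $\varsigma\le1$ (Watson, 1992). Strict complementarity means that $\varsigma<1$. In that case, (21) and $h(\boldsymbol\theta)\ge\langle\boldsymbol G,\boldsymbol\theta^\star-\boldsymbol\theta\rangle$ give $\mathbb Ed(\boldsymbol b)=\mathcal O(h(\mathbb E\boldsymbol b)^{1/2})$. Hence $\Psi(r)=\mathcal O(r^2)$.

**Lower bound on $\Psi$.** Assume that strict complementarity fails. Let $\nu\boldsymbol u_1\boldsymbol v_1^\top$ be the first term of the decomposition of $\boldsymbol\theta^\star$. Let $0<\tau\le1/2$ and $c=\sqrt{1-\tau^2}$.

If $\boldsymbol G\ne\boldsymbol 0$, then $\varsigma=1$. Let $\boldsymbol u',\boldsymbol v'$ be top singular vectors of $\boldsymbol Q'$, and set

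$$\boldsymbol b_\pm=\boldsymbol\theta^\star-\nu\boldsymbol u_1\boldsymbol v_1^\top+\nu(c\boldsymbol u_1\pm\tau\boldsymbol u')(c\boldsymbol v_1\pm\tau\boldsymbol v')^\top\in\mathcal C .$$

The functional $\boldsymbol a\mapsto\boldsymbol u'^\top\boldsymbol a\boldsymbol v_1$ vanishes on $\mathcal F$, so $d(\boldsymbol b_\pm)\ge\nu c\tau$. The midpoint of $\boldsymbol b_\pm$ differs from $\boldsymbol\theta^\star$ by $\nu\tau^2(\boldsymbol u'\boldsymbol v'^\top-\boldsymbol u_1\boldsymbol v_1^\top)$, which is orthogonal to $\boldsymbol G$.

If $\boldsymbol G=\boldsymbol 0$, transpose if necessary so that $m_1\ge2$. Take a unit vector $\boldsymbol u'\perp\boldsymbol u_1$, and set

$$\boldsymbol b_\pm=\boldsymbol\theta^\star-\nu\boldsymbol u_1\boldsymbol v_1^\top+\nu(c\boldsymbol u_1\pm\tau\boldsymbol u')\boldsymbol v_1^\top\in\mathcal C .$$

The linear span of $\mathcal F$ consists of the matrices $\boldsymbol U\boldsymbol S\boldsymbol V^\top$ with $\boldsymbol S$ symmetric. It contains $\boldsymbol\theta^\star$ and $\boldsymbol u_1\boldsymbol v_1^\top$, but not $\boldsymbol u'\boldsymbol v_1^\top$. So $d(\boldsymbol b_\pm)$ is again at least a constant times $\tau$. The midpoint is within $\nu\tau^2$ of $\boldsymbol\theta^\star$.

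In both cases, smoothness gives $h=\mathcal O(\tau^4)$ at the midpoint. Taking $\boldsymbol b$ uniform on $\{\boldsymbol b_+,\boldsymbol b_-\}$ yields $\Psi(r)\ge c_1r\tau-c_2\tau^4$ with constants $c_1,c_2>0$. Choosing $\tau$ as a small multiple of $r^{1/3}$ completes the proof. $\square$

### Proof of Proposition 2

Here $\mathcal F=\{\boldsymbol 0\}$ and $d(x,y)\le2y^{1/q}$ on $\mathcal C$. The two points $(\pm m^{1/q},m)$ give a lower bound on $\Psi$, and Jensen's inequality gives an upper bound:

$$\max_{0\le m\le1}\{rm^{1/q}-m^2/2\}\le\Psi(r)\le\max_{0\le m\le1}\{2rm^{1/q}-m^2/2\}.$$

Both sides are $\Theta(r^\alpha)$.

For the second claim, write $\boldsymbol\theta_t=(x_t,y_t)$. Take $\boldsymbol\epsilon_t=(r_t,0)$ if $x_t\ge0$, and $\boldsymbol\epsilon_t=(-r_t,0)$ otherwise. The first coordinate of $\hat\nabla f(\boldsymbol\theta_t)$ then has absolute value at least $r_t$, and the second equals $y_t$. If $y_t>0$, solving the linear problem shows that the second coordinate $v_t$ of $\boldsymbol a_t$ satisfies

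$$v_t\ge\min\big\{1,\ (r_t/(qy_t))^{q/(q-1)}\big\}>0 . \tag{22}$$

Since $y_1>0$, all $y_t$ and $v_t$ are positive by induction.

Put $m_t=(r_t/q)^{q/(2q-1)}$, which is non-increasing and tends to $0$. By (22), $y_t<m_t$ implies $v_t\ge\min\{1,m_t\}$. Suppose that $y_t<m_t$ for all large $t$. The finitely many earlier $v_t$ are positive, so for large $T$,

$$y_T\ge\min\{y_1,v_1,\dots,v_{T-1}\}\ge m_T,$$

a contradiction. Hence $h_t\ge y_t^2/2\ge m_t^2/2=\frac12(r_t/q)^\alpha$ for infinitely many $t$. $\square$
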